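# Permutation Averaging of Low-Bias Estimators: Efficiency and the Optimal Bias–Variance Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-reduced self-normalized importance sampler (BR-SNIS) of Cardoso et al. obtains a small bias by discarding most of its output. It then reduces the variance by averaging over permutations of the sample, a step that its theory does not cover. We determine what this step achieves for an arbitrary estimator of an arbitrary functional. Suppose that, from $m$ draws, the estimator has a bounded second moment and bias $O(m^{-\beta})$ on a contamination neighbourhood. No smoothness, stability or consistency is assumed. If $\beta>2/3$, its permutation average is asymptotically efficient. The threshold is sharp: for every $\beta<2/3$ there is such a functional that no method can estimate uniformly at the rate $n^{-1/2}$. For every $\beta$, we find the worst-case trade-off between bias and variance up to logarithmic factors, and permutation averaging attains it. Efficiency has an explicit price when the bias is polynomial, while an exponentially small bias stays exponentially small. In particular, fully bootstrapped BR-SNIS has the asymptotic variance of self-normalized importance sampling.

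## 1 Introduction

**Background and previous work:** Let $X^1,\dots,X^n$ be independent draws from a distribution $\lambda$ on a measurable space $\mathbb X$, with empirical measure $\hat\lambda_n$. Self-normalized importance sampling (SNIS) estimates $F(\lambda)=\lambda(wf)/\lambda(w)$ by $F(\hat\lambda_n)$. Its bias and variance are both of order $1/n$ [2].

Cardoso, Samsonov, Thin, Moulines and Olsson [1] feed the same draws, block by block, to a Markov chain and keep only its last iterations. For bounded weights, the bias of this BR-SNIS estimator is exponentially small. Its variance bound, however, depends only on the number of draws that are kept. The authors therefore rerun the chain on random permutations of the draws and average the results. In their experiments this bootstrap recovers most of the lost precision.

The device applies to any estimator. If $S_m$ estimates a functional $F(\lambda)$ from $m\le n$ draws and $\sigma$ is a uniform random permutation, set

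$$U_{n,m}=\mathbb E\big[S_m(X^{\sigma(1)},\dots,X^{\sigma(m)})\mid X^{1:n}\big].\tag{1}$$

This has the same bias as $S_m$. One may thus hope to design an estimator for its bias alone and leave the variance to (1).

Hoeffding's classical bound [3] controls the nonlinear part of $U_{n,m}$ by a variance of order $(m/n)^2$. This is negligible only for $m=o(\sqrt n)$. A bias $m^{-\beta}$ is then negligible only for $\beta>1$, which excludes even the usual $O(1/m)$ bias. Results for larger $m$ assume that the linear part of $S_m$ is large enough relative to the rest [10, 11].

**This paper:** We show that a uniform bound on the bias already controls the nonlinear parts. If a statistic of $m$ draws has a bounded second moment and a mean of size at most $b$ near $\lambda$, then its Hoeffding component of order $k\ge2$ has size at most $b\,m^{k/2-1}$, up to logarithms (Theorem 6). This inequality does not depend on $\mathbb X$. It leads to three results.

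- We bound the error of (1) for every $\beta$ and $m$ (Theorem 1). The bound gives efficiency whenever $\beta>2/3$.
- We prove a matching lower bound for all estimators (Theorem 2). In particular, a bias $o(m^{-1/2})$ does not guarantee that a root-$n$ estimator exists.
- We show that exponentially small bias is always compatible with efficiency (Theorem 4). This justifies the bootstrap of [1] (Corollary 5).

## 2 Main results

### 2.1 Statements

For $\varepsilon\in(0,1]$, let $\mathcal N_\varepsilon(\lambda)$ be the set of probability measures $\mu\ge(1-\varepsilon)\lambda$. Thus $\mathcal N_1(\lambda)$ contains all distributions. We write $\mathbb E_\mu$ when the draws have law $\mu$. Let $F$ be a real functional, and let $(S_m)_{m\ge1}$ be possibly randomized estimators, where $S_m$ uses $m$ draws. Given a sequence $(b_m)$, our only assumption is the following.

**A1.** There exist $\varepsilon\in(0,1]$ and $A<\infty$ such that, for all $m\geq 1$ and $\mu\in\mathcal N_\varepsilon(\lambda)$,

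$$\mathbb E_\mu[S_m^2]\le A^2,\qquad |\mathbb E_\mu[S_m]-F(\mu)|\le A\,b_m .$$

The trade-off between bias and variance is described by

$$\mathsf R_\beta(m,n)=\max_{k\in\{3,4,\dots\}}\ (m/n)^k\min\{1,\,m^{k-2-2\beta}\}.\tag{2}$$

**Theorem 1.** *Assume A1 with $b_m=m^{-\beta}$, $\beta>0$. There are a centred function $\psi\in L^2(\lambda)$ and a constant $C=C(A,\beta,\varepsilon)$ such that, for $n\ge3$ and $1\le m\le n$,*

$$\mathbb E_\lambda\big[\{U_{n,m}-F(\lambda)-\hat\lambda_n(\psi)\}^2\big]\le C(\log n)^C\big\{n^{-2}+m^{-2\beta}+\mathsf R_\beta(m,n)\big\}.\tag{3}$$

*If $\beta\le1/2$, one can take $\psi=0$. If $\beta>1/2$, then $\psi$ is the influence function of $F$: for every bounded $u$ with $\lambda(u)=0$,*

$$\tfrac{d}{dt}F((1+tu)\lambda)\big|_{t=0}=\lambda(\psi u).\tag{4}$$

By (4) and the convolution theorem, $\lambda(\psi^2)$ is the least asymptotic variance of a regular estimator when $\lambda$ is unknown [12, Section 25.3]. We call $U_{n,m}$ *efficient* if (4) holds and the left side of (3) is $o(1/n)$.

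The term $\mathsf R_\beta$ cannot be avoided by any method.

**Theorem 2.** *For every $\beta>0$ there are a countable space $\mathbb X$, a functional $F$, estimators with $|S_m|\le1$ and $\sup_\mu|\mathbb E_\mu S_m-F(\mu)|\le m^{-\beta}$, and a constant $C$, with the following property. Let $C\le m\le n$ and $\mathsf R_\beta(m,n)\ge m^{-2\beta}$. Then every estimator $T$ based on $n$ draws satisfies*

$$\sup_\mu|\mathbb E_\mu T-F(\mu)|\ge \frac{m^{-\beta}}{(\log m)^{C}}\qquad\text{or}\qquad\sup_\mu\operatorname{Var}_\mu T\ge\frac{\mathsf R_\beta(m,n)}{(\log m)^{C}}.$$

The condition $\mathsf R_\beta\ge m^{-2\beta}$ only excludes the range in which the squared bias already dominates $\mathsf R_\beta$ in (3). Optimizing over $m$ gives the following.

**Corollary 3.** *Assume A1 with $b_m=m^{-\beta}$.*

*(i) Let $\beta>2/3$, $p=\lceil2\beta\rceil$, and*

$$\alpha_*=\min\Big\{\frac{p+1}{p+2},\ \frac{p}{2(p-\beta)}\Big\}\in[3/4,1).$$

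*For every $\alpha\in(1/(2\beta),\alpha_*)$, the estimator $U_{n,\lceil n^\alpha\rceil}$ is efficient and has bias $O(n^{-\alpha\beta})$. For the functional of Theorem 2, any estimator with worst-case variance $O(1/n)$ has worst-case bias at least $n^{-\alpha_*\beta-o(1)}$.*

*(ii) Let $\beta\le2/3$, and put*

$$\rho=\frac{3\beta}{3+2\beta}\ \text{ if }\beta\le\tfrac12,\qquad \rho=\frac{3\beta}4\ \text{ if }\tfrac12\le\beta\le\tfrac23 .$$

*For $m=\lceil n^{\rho/\beta}\rceil$, the root mean squared error of $U_{n,m}$ is at most $n^{-\rho+o(1)}$. For the functional of Theorem 2, the minimax root mean squared error is $n^{-\rho+o(1)}$.*

Since $\alpha_*<1$, a polynomial bias cannot in general be kept in full by an efficient estimator. Since $\alpha_*\beta>\beta-1/2$, the loss is less than a factor $\sqrt n$. For exponentially small bias, $m$ can be proportional to $n$.

**Theorem 4.** *Assume A1 with $b_m=e^{-cm}$, $c>0$, and let $\psi$ be as in (4). There are positive constants $\theta,c',C$, depending only on $(A,c,\varepsilon)$, such that for $1\le m\le\theta n$ both the left side of (3) and*

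$$\big|\mathbb E_\lambda[\{U_{n,m}-F(\lambda)\}^2]-\lambda(\psi^2)/n\big|$$

*are at most $C(n^{-2}+e^{-c'm})$.*

**Bootstrap:** We return to the setting of [1]. Let $w>0$, $\omega=\|w\|_\infty/\lambda(w)<\infty$, $\pi\propto w\lambda$ and $\|f\|_\infty\le1$. Fix $N\ge2$ and split $n=K(N-1)$ draws into $K$ blocks.

At iteration $j$, the current state and block $j$ form a pool. The SNIS estimate $\Pi_j$ of this pool is recorded, and the next state is drawn from the pool with probabilities proportional to $w$. The initial state has a fixed law and is independent of the draws. BR-SNIS is the average of $\Pi_{K_0+1},\dots,\Pi_K$. Let $\bar\Pi$ be its conditional expectation given the draws when it is run on a random permutation of them.

**Corollary 5.** *Uniformly over $K/2\le K_0\le K-1$, the bias of $\bar\Pi$ is exponentially small in $n$, and*

$$\mathbb E[\{\bar\Pi-\pi(f)\}^2]=\frac{\lambda\big(w^2\{f-\pi(f)\}^2\big)}{n\,\lambda(w)^2}+O(n^{-2}).$$

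The leading term is that of SNIS. The result includes the choice $K_0=K-1$ made in the experiments of [1], for which the bound of [1, Theorem 4(ii)] does not tend to zero with $K$.

In practice, (1) is approximated with $B$ independent permutations, each cut into $\lfloor n/m\rfloor$ disjoint subsamples. By the law of total variance, this adds at most $\operatorname{Var}(S_m)/(B\lfloor n/m\rfloor)$ to the variance. Hence $B/m\to\infty$ always preserves efficiency, and $B\to\infty$ suffices when $\operatorname{Var}(S_m)=O(1/m)$.

### 2.2 Elements of proofs

**Hoeffding components:** Averaging out the internal randomness of $S_m$ and symmetrizing it preserves A1 and leaves (1) unchanged. We assume that this has been done.

A symmetric $S\in L^2(\lambda^{\otimes m})$ can be written as $\sum_{J\subset\{1,\dots,m\}}h_{|J|}(x^J)$, where $h_k$ is symmetric and integrates to zero in each variable. Put $V_k(S)=\binom mk\lambda^{\otimes k}(h_k^2)$, so that $\sum_{k\ge1}V_k(S)=\operatorname{Var}_\lambda S$. The average of $S$ over subsamples of $n$ draws is a sum of orthogonal terms [3; 12, Chapters 11–12]. The term of order one is $\hat\lambda_n(mh_1)$, and the term of order $k$ has variance

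$$V_k(S)\binom mk\Big/\binom nk\le V_k(S)\,(m/n)^k.\tag{5}$$

The main step is the following inequality.

**Theorem 6.** *Let $S$ be symmetric on $\mathbb X^m$ and $b\in(0,1]$. Suppose that $\mathbb E_\mu S^2\le1$ and $|\mathbb E_\mu S|\le b$ for all $\mu\in\mathcal N_\varepsilon(\lambda)$. Then, for $1\le k\le m$,*

*(i) $V_k(S)\le C_k\,\varepsilon^{-2k}\{\log(3m/b)\}^{C_k}\,b^2\,m^{\max(k-2,0)}$, where $C_k$ depends only on $k$;*

*(ii) $V_k(S)\le b^{\gamma}\,(Cm/\varepsilon^2)^k/k!$, where $\gamma,C>0$ are absolute constants.*

The difficult case is $k=2$ in (i), from which the higher orders follow. Perturbing $\lambda$ at single points gives only $V_2\lesssim b^2m^2$, up to logarithms. To gain the factor $m^2$, we perturb $\lambda$ in random directions. Each direction is large, but their mixture is hard to detect from $m$ draws. The proof is in Sections A.5 and B.

**Proof of Theorem 1.** Write $U_{n,m}=\mathbb E_\lambda S_m+\hat\lambda_n(\psi_m)+W_{n,m}$, where $W_{n,m}$ collects the terms of order at least two.

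For $\ell/2\le\ell'\le\ell$, symmetrize $S_\ell-S_{\ell'}$ as a function of $\ell$ variables. Its subsample average is $U_{n,\ell}-U_{n,\ell'}$. After division by a constant, it satisfies the hypotheses of Theorem 6 with $b=\ell^{-\beta}$. Part (i) with $k=1$ gives

$$\lambda(\{\psi_\ell-\psi_{\ell'}\}^2)\le C(\log 3\ell)^C\,\ell^{1-2\beta}.\tag{6}$$

Let $q=\lceil2\beta\rceil+2$. Apply (5), using part (i) for $k<q$ and the bound on the total variance for $k\ge q$. For $\ell\le m$ this gives

$$\mathbb E_\lambda[(W_{n,\ell}-W_{n,\ell'})^2]\le C(\log n)^C\max_{2\le k\le q}(\ell/n)^k\min\{1,\ell^{k-2-2\beta}\}.$$

Each term in the maximum is monotone in $\ell$, so it is bounded by its value at $\ell=1$ or at $\ell=m$. The maximum is therefore at most $n^{-2}+m^{-2\beta}+\mathsf R_\beta(m,n)$. Summing $L^2$ norms along $m,\lceil m/2\rceil,\dots,1$, with $W_{n,1}=0$, bounds $\mathbb E_\lambda W_{n,m}^2$ by the right side of (3).

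If $\beta>1/2$, then (6) shows that $\psi_m$ has a limit $\psi$ in $L^2(\lambda)$. Otherwise put $\psi=0$. In both cases (6) yields

$$\mathbb E_\lambda[\hat\lambda_n(\psi_m-\psi)^2]\le C(\log n)^C m^{1-2\beta}/n\le C(\log n)^Cm^{-2\beta}.$$

Adding the squared bias proves (3).

For (4), let $\lambda_t=(1+tu)\lambda$ with $|t|\|u\|_\infty\le\varepsilon/2$. Then $\mathcal N_{\varepsilon/2}(\lambda_t)\subset\mathcal N_\varepsilon(\lambda)$, so (6) holds under $\lambda_t$, uniformly in $t$. The derivative of $t\mapsto\mathbb E_{\lambda_t}S_m$ is $\lambda(\psi_{m,t}u)$, where $\psi_{m,t}$ is $\psi_m$ computed under $\lambda_t$. For $\beta>1/2$ these derivatives converge uniformly, while the functions converge to $F(\lambda_t)$. This proves (4). ∎

### 2.3 Related works

For SNIS, Deligiannidis et al. [4] obtain unbiased estimators with the asymptotic efficiency of SNIS. They allow unbounded weights and use a random number of draws. Chopin et al. [5] average Taylor-series estimators over cyclic shifts of the sample. Both analyses use the form of the estimator.

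Higher-order bias corrections for general functionals are developed in [6, 7, 20] under differentiability assumptions. Chang and Kuchibhotla [7], for example, prove efficiency for smooth functions of a Banach-valued mean. Here differentiability is a conclusion. Jiao and Han [8] relate the bias of the jackknife and the bootstrap to polynomial approximation in the binomial model. The obstruction in Theorem 2 uses alphabets larger than the sample.

Averages of the form (1) also appear in the theory of random forests. Mentch and Hooker [9] treat $m=o(\sqrt n)$. Wager and Athey [10] and Peng et al. [11] allow larger $m$ under lower bounds on $V_1(S_m)/\operatorname{Var}S_m$. We know of no earlier result that derives efficiency from bias alone, or that identifies the threshold $2/3$.

Several ingredients are borrowed. The Poisson calculus is that of [13]. Lemma 9(iii) is a relative-error analogue of the comparison between sampling with and without replacement [14]. Testing a kernel against its own image of a random vector, as in Step 4 of Proposition 10, goes back to Littlewood [15]. The lower bound combines the second-moment method for spiked tensors [16] with a chi-square bias–variance inequality of the kind studied in [17].

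## 3 Examples

The following examples are analytical.

**Exact samplers:** Suppose that an algorithm fed with draws from $\mu$ returns $Y\sim\pi_\mu$ after reading $\tau$ of them. For $|f|\le1$, take $S_m=f(Y)\mathbb 1\{\tau\le m\}$. If $\mathbb E_\mu\tau$ is bounded on $\mathcal N_\varepsilon(\lambda)$, then A1 holds with $\beta=1$. Rerunning the sampler on permutations of one data set therefore estimates $\pi_\lambda(f)$ efficiently, without any formula for $\pi_\lambda$. If $\tau$ has uniformly exponential tails, Theorem 4 applies.

**Particle filters:** Consider a bootstrap filter with a bounded test function, a fixed horizon, and potentials bounded away from zero and infinity. Let the transitions be driven by independent innovations of law $\lambda$, available only through a sample. With $m$ innovations the bias is $O(1/m)$, uniformly in their law [18]. Averaging over random assignments of $\lceil n^\alpha\rceil$ sampled innovations to the particles is efficient for every $\alpha\in(1/2,3/4)$.

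**Some exponents:** The polynomial rates below are optimal in the worst case, up to factors $n^{o(1)}$.

| Bias of $S_m$ | Root mean squared error | Bias compatible with efficiency |
|---|---|---|
| $m^{-1/2}$ | $n^{-3/8}$ | efficiency may be impossible |
| $m^{-3/5}$ | $n^{-9/20}$ | efficiency may be impossible |
| $m^{-1}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $m^{-2}$ | $n^{-1/2}$ | $n^{-5/3}$ |
| $e^{-cm}$ | $n^{-1/2}$ | $e^{-c'n}$ |

## 4 Conclusion

Permutation averaging turns any estimator satisfying A1 with $\beta>2/3$ into an efficient one. No other method has a better worst-case trade-off, up to logarithmic factors. We have not determined those factors, so efficiency at exactly $\beta=2/3$ remains open. The lower bound concerns a worst-case functional, and particular functionals may allow more. Finally, A1 permits arbitrary contamination, which in general rules out importance sampling with unbounded weights.

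## A Proofs

### A.1 Proof of Theorem 2

We first construct a functional for one term of (2).

**Lemma 7.** *Fix $k\ge3$ and $0<\beta'\le k/2-1$. There is $c>0$ such that the following holds for all large $m$ and all $n\ge m$ with $(m/n)^k\ge m^{-2\beta'}$. There are a finite set $\mathbb Y$ and a statistic $S:\mathbb Y^m\to[-1,1]$ whose mean $Q(\mu)=\mathbb E_\mu S$ satisfies:*

*(i) $\sup_\mu|Q(\mu)|\le m^{-\beta'}(\log m)^k$;*

*(ii) every estimator of $Q$ from $n$ draws with worst-case bias at most $cm^{-\beta'}$ has worst-case variance at least $c(m/n)^k$.*

*Proof.* Constants depend only on $k$ and $\beta'$. Let

$$N=\lceil m^{(k+2\beta')/(k-1)}\rceil,\qquad\kappa=m^2/N,\qquad\mathbb Y=\{1,\dots,N\}\times\{\pm1\}.$$

For large $m$ we have $1\le\kappa\le m/2$, $n^k\le N^{k-1}$, and $m^{k/2}N^{-(k-1)/2}\asymp m^{-\beta'}$.

Given $m$ points of $\mathbb Y$, let $I$ be the set of their labels, and let $s_i$ be the sign at the first occurrence of label $i$. Let $\mathcal E=\{|I|\ge m-\kappa\}$. For an array $h$ of signs indexed by $\{1,\dots,N\}^k$, define

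$$S_h=\mathbb 1_{\mathcal E}\,\sin\Big(m^{-k/2}\sum_{\mathbf i\in I^k}h_{\mathbf i}\,s_{i_1}\cdots s_{i_k}\Big),\qquad Q_h(\mu)=\mathbb E_\mu S_h .$$

*Step 1: most arrays satisfy (i).* Flipping $h_{\mathbf i}$ changes $Q_h(\mu)$ by at most $d_{\mathbf i}=2m^{-k/2}\mathbb P_\mu(\mathcal E,\mathbf i\in I^k)$. If $I'$ is the label set of a second independent sample, then

$$\textstyle\sum_{\mathbf i}d_{\mathbf i}^2\le4m^{-k}\,\mathbb E_\mu[\mathbb 1_{\mathcal E}|I\cap I'|^k].$$

Generate the two samples by splitting $2m$ draws into halves at random. Let $D$ be the number of labels that occur at least twice among these draws. Then $|I\cap I'|\le D\le m$. Choose two occurrences of each such label. On $\mathcal E$, at most $\kappa$ of these $D$ pairs lie entirely in the first half.

A uniform split is a sequence of fair coin tosses conditioned on an event of probability at least $1/(2m+1)$. Hence, if $D\ge8\kappa$, the conditional probability of $\mathcal E$ is at most

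$$(2m+1)\,\mathbb P\{\mathrm{Bin}(D,1/4)\le D/8\}\le(2m+1)e^{-D/32}.$$

Splitting at $D=8\kappa+32(k+2)\log m$ gives, for every $\mu$,

$$\textstyle\sum_{\mathbf i}d_{\mathbf i}^2\le Cm^{-k}(\kappa\log m)^k\le Cm^{-2\beta'}(\log m)^k/N.\tag{7}$$

Now let $h$ be uniform. Then $Q_h(\mu)$ has mean zero, since it is odd in $h$. It is $m$-Lipschitz in $\mu$ for the $\ell^1$ norm, and the simplex has an $m^{-k}$-net with at most $(3m^k)^{2N}$ points. McDiarmid's inequality, (7) and a union bound give

$$\sup_\mu|Q_h(\mu)|\le Cm^{-\beta'}(\log m)^{(k+1)/2}$$

with probability $1-o(1)$. Call $h$ *good* if it satisfies (i). Thus $h$ is good with probability $1-o(1)$.

*Step 2: a planted model.* Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $\mu_\sigma$ be the law of $(i,\sigma_i)$ with $i$ uniform. The data are $n$ draws from $\mu_\sigma$. Under $P_0$, the array $h$ is uniform and independent of $\sigma$ and the data. Under $P_1$, given $\sigma$ and the data, its entries are independent signs with means $\vartheta\sigma_{i_1}\cdots\sigma_{i_k}$. Here $\vartheta=\theta_0N^{-(k-1)/2}$, and the constant $\theta_0\le1/2$ is fixed in Step 3.

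For $m$ draws from $\mu_\sigma$, we have $\mathbb E(m-|I|)\le\kappa/2$, so $\mathcal E$ has probability at least $1/2$. Given $\sigma$ and such a sample in $\mathcal E$, the sum defining $S_h$ has $r\in[(m/2)^k,m^k]$ terms. Under $P_1$ they are independent signs of mean $\vartheta$. With $u=m^{-k/2}$, the conditional mean of $S_h$ is

$$\operatorname{Im}(\cos u+\mathrm i\vartheta\sin u)^r .$$

This power has modulus at least $(\cos u)^r\ge1/2$. Its argument lies between $r\vartheta u/2$ and $2r\vartheta u\le1$. Therefore

$$\Gamma:=E_1[Q_h(\mu_\sigma)\mid\sigma]\ge c\,\theta_0\,m^{-\beta'},$$

and $\Gamma$ does not depend on $\sigma$. By (7) and the Efron–Stein inequality,

$$E_0[Q_h(\mu_\sigma)^2]=o(\Gamma^2),\qquad E_1[\{Q_h(\mu_\sigma)-\Gamma\}^2]=o(\Gamma^2).\tag{8}$$

*Step 3: the two models are close.* Let $\chi^2$ be the chi-square divergence of the law of $(h,\text{data})$ under $P_1$ from its law under $P_0$. Take $\sigma,\sigma'$ conditionally independent given the data. Averaging the squared likelihood ratio over $h$ gives

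$$1+\chi^2=E\prod_{\mathbf i}\Big(1+\vartheta^2\prod_{j=1}^k\sigma_{i_j}\sigma'_{i_j}\Big)\le E\exp\{\vartheta^2\langle\sigma,\sigma'\rangle^k\}.$$

The data reveal at most $n$ coordinates. Hence $|\langle\sigma,\sigma'\rangle|\le n+|Z|$, where $Z$ is conditionally a sum of at most $N$ independent fair signs. The exponent is at most

$$Y:=2^{k-1}\vartheta^2(n^k+|Z|^k)\le2^{k-1}\theta_0^2(1+Z^2/N).$$

For small $\theta_0$, $Ee^{2Y}\le4$. Also $(EY^2)^{1/2}\le C\vartheta^2n^k$, because $\sqrt N\le m\le n$. Thus

$$\chi^2\le E[Ye^Y]\le C\theta_0^2\,n^k/N^{k-1}.\tag{9}$$

Fix $\theta_0$ so small that $\chi\le1/4$.

*Step 4: choice of the array.* Suppose that, for every good $h$, some estimator $T_h$ of $Q_h$ has bias at most $\Gamma/10$ and variance at most $v$ at every $\mu$. We may assume that $T_h$ is not randomized. Put $T=T_h$ for good $h$, and $T=0$ otherwise.

Under $P_1$, the array is good with probability at least $1-\chi/2-o(1)$. By (8), for large $m$,

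$$E_1T-E_0T\ge\Gamma/2,\qquad E_0T^2\le v+\Gamma^2/25.$$

The Cauchy–Schwarz inequality gives $\Gamma^2/4\le\chi^2(v+\Gamma^2/25)$. By (9),

$$v\ge\frac{\Gamma^2}{5\chi^2}\ge c\,m^{-2\beta'}N^{k-1}n^{-k}\ge c\,(m/n)^k.$$

So some good $h$ satisfies (ii), with a smaller constant $c$. ∎

To prove Theorem 2, let $\beta_k=\min(\beta,k/2-1)$. The $k$th term of (2) is $(m/n)^km^{2\beta_k-2\beta}$, and the maximum is attained at some $k\le\lceil2\beta\rceil+2$.

Consider all triples $j=(m,n,k)$ with $k$ in this range, $m$ large, $n\ge m$ and $(m/n)^k\ge m^{-2\beta_k}$. For each triple, take the set $\mathbb Y_j$ and the statistic of Lemma 7 with $\beta'=\beta_k$. Multiply the statistic by $m^{\beta_k-\beta}(\log m)^{-k}$, call it $S^{(j)}$, and write $m_j$ for its number of arguments.

Let $\mathbb X$ be the disjoint union of the $\mathbb Y_j$. Set $S^{(j)}=0$ unless all its arguments lie in $\mathbb Y_j$. Then $|\mathbb E_\mu S^{(j)}|\le\mu(\mathbb Y_j)\,m_j^{-\beta}$. Define

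$$F(\mu)=\sum_j\mathbb E_\mu S^{(j)},\qquad S_m=\sum_{j:\,m_j\le m}S^{(j)}(X^{1:m_j}).$$

At most one term of $S_m$ is nonzero, so $|S_m|\le1$. Its bias is at most $m^{-\beta}\sum_j\mu(\mathbb Y_j)= m^{-\beta}$.

If $\mathsf R_\beta(m,n)\ge m^{-2\beta}$, the maximizing $k$ gives one of the triples $j$. For $\mu$ supported on $\mathbb Y_j$, we have $F(\mu)=\mathbb E_\mu S^{(j)}$. Lemma 7(ii) now gives the claim. ∎

### A.2 Proof of Corollary 3

For $m\asymp n^\alpha$, the $k$th term of (2) has order $n^{\alpha\min(k,\,2k-2-2\beta)-k}$.

(i) This exponent is less than $-1$ exactly when $\alpha\min(k,2k-2-2\beta)<k-1$. Among $k\ge p+2$, the strongest condition comes from $k=p+2$. Among $3\le k\le p+1$, it comes from $k=p+1$. Together they read $\alpha<\alpha_*$.

For $\beta\in(2/3,1]$ we have $\alpha_*=3/4$. In general, $2\beta\le p<2\beta+1$ gives $\alpha_*\ge1-1/(2\beta+2)$. Hence $\alpha_*\ge3/4>1/(2\beta)$, and Theorem 1 gives efficiency.

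For $\alpha\in(\alpha_*,1)$, there is $\eta>0$ such that $\mathsf R_\beta\ge n^{-1+\eta}\ge m^{-2\beta}$ for large $n$. Apply Theorem 2 and let $\alpha$ decrease to $\alpha_*$.

(ii) Here $(m/n)^3$ lies between $m^{-\min(2\beta,1)}$ and a constant multiple of it. So the term $k=3$ lies between $m^{-2\beta}$ and $Cm^{-2\beta}$. The other terms are at most $(m/n)^4\le Cm^{-2\beta}$, since $\beta\le2/3$. Apply Theorems 1 and 2, noting that $\rho\le1/2$ and that $\lambda(\psi^2)\le C$ by (6). ∎

### A.3 Proof of Theorem 4

Repeat the proof of Theorem 1 with $b=e^{-c\ell/2}$ and Theorem 6(ii). With $C_1=C/\varepsilon^2$ as in that theorem,

$$\mathbb E_\lambda[(W_{n,\ell}-W_{n,\ell'})^2]\le Ce^{-\gamma c\ell/2}\sum_{k\ge2}\frac{(C_1\ell^2/n)^k}{k!}\le C\,\frac{\ell^4}{n^2}\,e^{-\gamma c\ell/2+C_1\ell^2/n}.$$

Take $\theta=\min\{1,\gamma c/(4C_1)\}$. Summing the square roots along the halving sequence gives $\mathbb E_\lambda W_{n,m}^2\le Cn^{-2}$. The case $k=1$ gives $\lambda(\{\psi_m-\psi\}^2)\le Ce^{-2c'm}$. Both claims follow, because the constant term, the linear term and $W_{n,m}$ are orthogonal. ∎

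### A.4 Proof of Corollary 5

Let $F(\mu)=\mu(wf)/\mu(w)$. Let $S_m=\Pi_j$ with $j=\lfloor m/(N-1)\rfloor$, and $S_m=0$ if $j=0$. By [1, Theorem 3(i)] and $\lambda(w^2)/\lambda(w)^2\le\omega$, the bias of $\Pi_j$ is at most

$$12\,\omega\,\{(2\omega-1)/(2\omega+N-2)\}^{j-1}.$$

Replacing $\lambda$ by $\mu\in\mathcal N_{1/2}(\lambda)$ at most doubles $\omega$. So A1 holds with exponential $b_m$. By (4), $\psi=w\{f-\pi(f)\}/\lambda(w)$.

The estimator $\bar\Pi$ is the average of $U_{n,\ell(N-1)}$ over $K_0<\ell\le K$, which proves the claim on the bias.

Put $j=\lfloor\min(\theta,1/2)K\rfloor$. Run one chain on blocks $1,\dots,\ell$, and a second chain on the last $j$ of these blocks. At a shared block of total weight $W$, they can be coupled to select the same fresh point with probability at least $W/(W+\|w\|_\infty)$. The mean of this probability is at least $(N-1)/(N\omega)\ge1/(2\omega)$. Once the chains meet, they stay together. Conditional expectation contracts $L^2$, so

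$$\mathbb E[\{U_{n,\ell(N-1)}-U_{n,j(N-1)}\}^2]\le4\{1-1/(2\omega)\}^{j-1}.$$

Theorem 4 with $m=j(N-1)$ completes the proof. ∎

### A.5 Proof of Theorem 6

We use the notation and results of Section B.

*Reduction to $\varepsilon=1$.* Contaminating $\lambda$ by the empirical measure of $x^{1:m}$ shows that $S(x^{1:m})^2\le(m/\varepsilon)^m$. So $S$ is bounded.

Let $\tilde S(x^{1:m})$ be the mean of $S$ when each $x^i$ is independently replaced, with probability $1-\varepsilon$, by a draw from $\lambda$. Then $\tilde S$ satisfies the hypotheses for every $\mu$, and $V_k(\tilde S)=\varepsilon^{2k}V_k(S)$. We may thus take $\varepsilon=1$.

*Poissonization.* Let $\varphi(\eta)$ be the average of $S$ over all choices of $m$ points of the configuration $\eta$, and zero if $\eta$ has fewer points. Then $\varphi$ is $b$-flat.

Take $\nu=m\lambda$ and $p_m=\mathbb P\{\mathrm{Poisson}(m)\ge m\}\ge1/2$. For bounded centred $u$ and small $t$, we have $G((1+tu)\nu)=p_m\mathbb E_{(1+tu)\lambda}S$. Comparing coefficients of $t^k$ gives

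$$\frac{m^k}{k!}\,\lambda^{\otimes k}(g_k\,u^{\otimes k})=p_m\binom mk\lambda^{\otimes k}(h_k\,u^{\otimes k}).$$

The closed span of the $u^{\otimes k}$ contains $h_k$, so we may replace $u^{\otimes k}$ by $h_k$. The Cauchy–Schwarz inequality and $m!/(m-k)!\ge(m/e)^k$ yield

$$V_k(S)\le\frac{4e^k}{k!}\,\nu^{\otimes k}(g_k^2).\tag{10}$$

Part (ii) now follows from Lemma 9(ii).

*Reduction to a finite space.* Let $N=\lceil m^{k+2}/b^2\rceil$. Draw $Y^{1:N}$ independently from $\lambda$, and set $\hat\nu=(m/N)\sum_i\delta_{Y^i}$. Given these draws, $\varphi$ induces a $b$-flat function on configurations in $\{1,\dots,N\}$. Proposition 10 and exchangeability give

$$m^k\,\mathbb E[g_k(\hat\nu;Y^{1:k})^2]\le C_k\{\log(3m/b)\}^{C_k}\,b^2m^{\max(k-2,0)}.$$

A Poisson process of intensity $\hat\nu$ is obtained by drawing a Poisson$(m)$ number of uniform indices. Except with probability at most $2m^2/N$, they are distinct and larger than $k$. Outside that event, the process can be coupled to equal a Poisson process of intensity $\nu$ independent of $Y^{1:k}$.

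The $k$th differences of $\varphi$ have $L^2$ norm at most $3^k$ under every intensity, by Lemma 9(i). Hence

$$\big|\mathbb E[g_k(\hat\nu;Y^{1:k})\mid Y^{1:k}]-g_k(\nu;Y^{1:k})\big|\le2\cdot3^k(2m^2/N)^{1/2}\le C_k\,b\,m^{-k/2}.$$

Jensen's inequality and (10) prove part (i). ∎

## B Poisson functionals with uniformly small mean

Let $\eta_\nu$ be a Poisson process with finite intensity $\nu$, and write $|\cdot|$ for total mass. For $b\in(0,1]$, call a bounded measurable function $\varphi$ of finite configurations *$b$-flat* if

$$\mathbb E\varphi(\eta_\nu)^2\le1\quad\text{and}\quad|\mathbb E\varphi(\eta_\nu)|\le b\qquad\text{for every finite }\nu .$$

Define

$$G(\nu)=\mathbb E\varphi(\eta_\nu),\qquad D_x\varphi(\eta)=\varphi(\eta+\delta_x)-\varphi(\eta),\qquad g_k(\nu;x^{1:k})=\mathbb E\,D_{x^1}\cdots D_{x^k}\varphi(\eta_\nu).$$

The series $G(\nu)=e^{-\nu(\mathbb X)}\sum_j\nu^{\otimes j}(\varphi)/j!$ extends $G$ to complex measures. The function $t\mapsto G(\nu+t\xi)$ is entire, and its $k$th derivative at zero is $\xi^{\otimes k}(g_k)$. For a positive measure $\xi$, the series also gives

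$$|G(\nu+t\xi)|\le e^{2|t||\xi|}\,\mathbb E|\varphi(\eta_{\nu+|t|\xi})|\le e^{2|t||\xi|}.\tag{11}$$

We use Mecke's formula [13] in the form

$$\mathbb E\Big[\varphi(\eta_\nu)\int u\,d(\eta_\nu-\nu)\Big]=\int u(x)\,\mathbb E D_x\varphi(\eta_\nu)\,\nu(dx).$$

**Lemma 8.** *Let $\Psi$ be holomorphic and bounded by $M$ on $\{|t|<r\}$, with $|\Psi|\le b\le M$ on $[0,r)$. There are absolute constants $C,\gamma>0$ such that*

$$|\Psi^{(j)}(0)|\le Cb\,\{r^{-1}\log^2(3M/b)\}^j\quad(j=1,2),\qquad\sup_{|t|\le r/2}|\Psi(t)|\le b^\gamma M^{1-\gamma}.$$

*Proof.* The Taylor polynomial of degree $d=\lceil\log_2(M/b)\rceil+2$ is bounded by $2b$ on $[0,r/2]$. By Markov's polynomial inequality, each differentiation multiplies this bound by at most $4d^2/r$. The second claim is the two-constants theorem [19] for the disc slit along $[0,r)$. ∎

**Lemma 9.** *Let $\varphi$ be $b$-flat and $L_0=\log(3/b)$. There are absolute constants $C$ and $c_0\in(0,1/4]$ such that:*

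*(i) $D_x\varphi/3$ is $\min(1,CL_0^2b)$-flat for every $x$;*

*(ii) $|g_k|\le C^kb^\gamma$ for all $k\geq1$;*

*(iii) if $\zeta$ keeps each of $N$ given points independently with probability $p$, and $Np^2\le c_0L_0^{-4}$, then for every $\nu$, with $\eta_\nu$ independent of $\zeta$,*

$$\mathbb E\varphi(\eta_\nu+\zeta)^2\le2,\qquad|\mathbb E\varphi(\eta_\nu+\zeta)|\le2b .$$

*Proof.* (i) A Poisson(1) variable equals one with probability $1/e$. Hence $\mathbb E\varphi(\eta_\nu+\delta_x)^2\le e$, and $D_x\varphi$ has $L^2$ norm at most $1+\sqrt e<3$. Its mean is the derivative at zero of $G(\nu+t\delta_x)$. Apply (11) and Lemma 8.

(ii) By polarization, $g_k(\nu;x^{1:k})$ is a signed sum, over $J\subset\{1,\dots,k\}$, of the $k$th Taylor coefficients of $G(\nu+t\sum_{j\in J}\delta_{x^j})$. Each coefficient is at most $b^\gamma e^{4k}$ in modulus, by (11), Lemma 8 with $r=2$, and Cauchy's estimate.

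(iii) We may assume $N\ge1$, so $p\le1/2$. The Bernoulli$(p)$ law is at most $(1-p)e^{p/(1-p)}\le e^{2p^2}$ times the Poisson$(p/(1-p))$ law. This gives the second-moment bound, also for any subset of the points.

Let $G_j(\nu)$ be the mean when only the first $j$ points are used, and suppose that $\sup|G_j|\le2b$. With $y$ the next point, put $\Psi(t)=G_j(\nu+t\delta_y)$. As in (11), $|\Psi|\le2e^2$ on unit discs centred on $[0,\infty)$. Lemma 8 gives $|\Psi''|\le CL_0^4b$ on this half-line.

Now $G_{j+1}(\nu)=\Psi(0)+p\Psi'(0)$, which differs from $\Psi(p)$ by at most $Cp^2L_0^4b$. So $\sup|G_{j+1}|\le\sup|G_j|+Cp^2L_0^4b$. For small $c_0$, induction gives $\sup|G_N|\le2b$. ∎

**Proposition 10.** *Let $\mathbb X$ be finite, let $\nu$ have full support and mass $m\ge1$, and let $\varphi$ be $b$-flat. With $L=\log(3m\operatorname{card}(\mathbb X)/b)$, for every $k\ge1$,*

$$\nu^{\otimes k}(g_k^2)\le C_kL^{C_k}\,b^2\,m^{\max(k-2,0)}.$$

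*Proof.* Norms and inner products are those of $L^2(\nu)$ or $L^2(\nu^{\otimes2})$. We write $x\preceq y$ for $x\le CL^Cy$ with $C$ absolute.

It suffices to treat $k\le2$. For larger $k$, apply the case $k=2$ to $3^{2-k}D_{x^3}\cdots D_{x^k}\varphi$, using Lemma 9(i), and integrate over $x^3,\dots,x^k$.

For $u:\mathbb X\to\mathbb C$, let $\mathcal L_u(\eta)=e^{-\nu(u)}\prod_x\{1+u(x)\}^{\eta(x)}$. Direct computation gives

$$G((1+u)\nu)=\mathbb E[\varphi(\eta_\nu)\mathcal L_u(\eta_\nu)],\qquad\mathbb E[\mathcal L_u(\eta_\nu)\overline{\mathcal L_v(\eta_\nu)}]=e^{\nu(u\bar v)}.\tag{12}$$

*Step 1: the case $k=1$.* Lemma 9(i) gives $\|g_1\|_\infty\preceq b$, so we may assume $\|g_1\|>\|g_1\|_\infty$. Put $u=g_1/\|g_1\|$ and $\Psi(t)=G((1+tu)\nu)$. Then $|\Psi|\le b$ on $[0,1)$, and $|\Psi|\le\sqrt e$ on the unit disc by (12). Lemma 8 gives $\|g_1\|=\Psi'(0)\preceq b$.

*Step 2: splitting the kernel.* Lemma 9(i) and Step 1 give $\|g_2\|_\infty\preceq b$ and $\max_x\|g_2(x,\cdot)\|\preceq b$. We may assume that $\|g_2\|$ exceeds both quantities. Put $H=g_2/\|g_2\|$ and $r(x)=\|H(x,\cdot)\|^2$. Then $|H|\le1$, $r\le1$ and $\nu(r)=1$.

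Let $J=\lceil\log_2m\rceil$ and $A_j=\{r\le2^{-j}\}$. Let $B_j=A_j\setminus A_{j+1}$ for $0\le j<J$, and $B_J=A_J$. Then $\nu(B_j)\le2^{j+1}$ for all $j$. Since $g_2H$ is symmetric and nonnegative,

$$\|g_2\|=\langle g_2,H\rangle\le2\sum_{j=0}^J\langle g_2,H\mathbb 1_{A_j\times B_j}\rangle .$$

Fix $j$, and write $a=2^{-j}$, $B=B_j$ and $K=H\mathbb 1_{A_j\times B_j}$. It remains to show that $|\langle g_2,K\rangle|\preceq b$. We have $|K|\le1$, $\|K\|\le1$ and $a\nu(B)\le2$. Every row and every column of $K$ has squared norm at most $a$.

Take a singular value decomposition $K=\sum_is_i\,u_i\otimes v_i$ with $s_i>0$. Let $K'$ collect the terms with $s_i>a$, and let $K''=K-K'$. The row and column bounds give

$$\sum_{s_i>a}s_iu_i(x)^2\le1,\qquad\sum_{s_i>a}s_iv_i(y)^2\le1.\tag{13}$$

In particular, $|K'|\le1$ and $|K''|\le2$. Below, $\Lambda=C_2L$ for a large absolute constant $C_2$.

*Step 3: large singular values.* With independent standard normal $Z_i$, let

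$$\tau^\pm=\tfrac12\sum_{s_i>a}\sqrt{s_i}\,Z_i\,(u_i\pm v_i).$$

By the symmetry of $g_2$,

$$\langle g_2,K'\rangle=\mathbb E\langle g_2,\tau^+\otimes\tau^+\rangle-\mathbb E\langle g_2,\tau^-\otimes\tau^-\rangle .$$

Let $\tau$ be either field. By (13), $\operatorname{Var}\tau(x)\le1$. The eigenvalues $c_i$ of its covariance operator satisfy $\sum c_i^2\le1$, because that operator is an average of four operators of Hilbert–Schmidt norm at most one.

The event $\mathcal G=\{\|\tau\|_\infty\le\Lambda\}$ has probability at least $1-(b/m)^4$. Put $\Psi(t)=\mathbb E[\mathbb 1_{\mathcal G}\,G((1+t\tau)\nu)]$. On $[0,1/\Lambda)$ the intensity is nonnegative, so $|\Psi|\le b$. For complex $|t|<1/\Lambda$ and an independent copy $\tau^*$, (12) and the Cauchy–Schwarz inequality give

$$|\Psi(t)|^2\le\mathbb E\,e^{|t|^2\langle\tau,\tau^*\rangle}=\prod_i(1-|t|^4c_i^2)^{-1/2}\le2 .$$

By Lemma 8, $|\Psi''(0)|=|\mathbb E[\mathbb 1_{\mathcal G}\langle g_2,\tau\otimes\tau\rangle]|\preceq b$. Since $|g_2|\le9$, removing the indicator costs at most $Cm^2\,\mathbb P(\mathcal G^c)^{1/2}\le Cb$. Thus $|\langle g_2,K'\rangle|\preceq b$.

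*Step 4: small singular values.* We tilt the intensity by a function of a large hidden population, and let $\varphi$ see only a small part of that population.

The kernel $K''(x,y)$ vanishes for $y\notin B$, and its rows and columns have squared norm at most $a$. Define

$$M(y,y')=\int K''(x,y)K''(x,y')\,\nu(dx)=\sum_{s_i\le a}s_i^2v_i(y)v_i(y').$$

Then $|M|\le a$ and $\|M(y,\cdot)\|^2\le a^3$.

Let $\nu_B$ be the restriction of $\nu$ to $B$. Let $\Xi$ be a Poisson process of intensity $\nu_B/a$, and let $\tilde\Xi=\Xi-\nu_B/a$. Put

$$\tau(x)=\int K''(x,y)\,\tilde\Xi(dy),\qquad v(y)=\int K''(x,y)\tau(x)\,\nu(dx)=\int M(y,y')\,\tilde\Xi(dy').$$

Let $\varrho=(c_0L^{-4}/\Lambda)^{1/2}\le1/2$, and let $\zeta$ keep each point of $\Xi$ with probability $\varrho a$. Then $\zeta$ is Poisson with intensity $\varrho\nu_B$, and it is independent of $\Xi-\zeta$. Define

$$\mathcal G_0=\{\|\tau\|_\infty\le\Lambda,\ \|v\|_\infty\le\Lambda a,\ |\Xi|\le\Lambda/a^2\},\qquad\mathcal G=\mathcal G_0\cap\{|\zeta|\le\Lambda/a\}.$$

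Each of $\tau(x)$, $v(y)/a$, $a^2|\Xi|$ and $a|\zeta|$ is a Poisson integral whose mean, variance and integrand are bounded by two. Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)\le(b/m)^4$.

Take further independent Poisson processes $\eta$ and $\eta'$, with intensities $(1-\varrho)\nu$ and $\varrho(\nu-\nu_B)$. Then $\zeta+\eta'+\eta$ is Poisson with intensity $\nu$. With $\mathcal L$ now defined relative to $(1-\varrho)\nu$, set

$$\Psi(t)=\mathbb E\big[\mathbb 1_{\mathcal G}\,\varphi(\zeta+\eta'+\eta)\,\mathcal L_{t\tau}(\eta)\big].$$

First let $t\in[0,1/\Lambda)$. Given $\Xi$ in $\mathcal G_0$, the factor $\mathcal L_{t\tau}$ changes the intensity of $\eta$ to the nonnegative measure $(1-\varrho)(1+t\tau)\nu$. Also $|\Xi|(\varrho a)^2\le c_0L^{-4}$, so Lemma 9(iii) applies. It bounds the expectation by $2b$ when $\mathcal G_0$ replaces $\mathcal G$. Its second-moment bound shows that this replacement costs at most $\{2\mathbb P(\mathcal G^c)\}^{1/2}$. Hence $|\Psi(t)|\le4b$.

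Next let $t$ be complex with $|t|<1/\Lambda$, and put $z=(1-\varrho)|t|^2\le\Lambda^{-2}$. Build $\tau^*,v^*,\mathcal G^*$ from the same $\zeta$ and an independent copy of $\Xi-\zeta$. Average over $\Xi-\zeta$ first, and then apply the Cauchy–Schwarz inequality and (12). This gives

$$|\Psi(t)|^2\le\mathbb E\big[\mathbb 1_{\mathcal G^*}\,e^{z\langle\tau,\tau^*\rangle}\big],\qquad\langle\tau,\tau^*\rangle=\int v^*\,d\tilde\Xi .$$

On $\mathcal G^*$, the integral of $v^*$ against $\zeta-\varrho\nu_B$ is at most $\Lambda a(\Lambda+2)/a\le2\Lambda^2$. The rest of $\tilde\Xi$ is a compensated Poisson process independent of $(\zeta,v^*,\mathcal G^*)$. Since $e^x-1-x\le x^2$ for $|x|\le1$, it contributes a conditional factor of at most

$$\exp\{z^2\nu_B((v^*)^2)/a\}\le e^{2z^2\Lambda^2}\le e .$$

So $|\Psi(t)|^2\le e^3$, and Lemma 8 gives $|\Psi'(0)|\preceq b$.

Finally, Mecke's formula for $\eta$ gives

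$$\Psi'(0)=(1-\varrho)\int\mathbb E\big[\mathbb 1_{\mathcal G}\,\tau(x)\,D_x\varphi(\zeta+\eta'+\eta)\big]\,\nu(dx).$$

We have $\mathbb E\tau(x)^4\le7$ and $\mathbb E(D_x\varphi)^2\le9$. By Hölder's inequality, removing the indicator costs at most $Cm\,\mathbb P(\mathcal G^c)^{1/4}\le Cb$.

Without the indicator, $\tau(x)$ can be replaced by $\mathbb E[\tau(x)\mid\zeta]=\int K''(x,y)(\zeta-\varrho\nu_B)(dy)$. Mecke's formula for $\zeta$ then shows that the expression equals $\varrho(1-\varrho)\langle g_2,K''\rangle$. Since $1/\varrho\preceq1$, we obtain $|\langle g_2,K''\rangle|\preceq b$.

Together with Steps 2 and 3, this proves $\|g_2\|\preceq b$. ∎
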